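\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{thm-restate}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\VASR}{$\mathbb{Q}$-VASR}
\newcommand{\LRA}{\exists\text{LRA}}
\newcommand{\LIRA}{\exists\text{LIRA}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wt}[1]{\widetilde{#1}}

\begin{document}

\title{Best Abstractions by Rational Vector Addition Systems in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Best Vector Addition System Abstractions in Closed Form}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of Silverman and Kincaid's theorem on
abstracting loops by rational vector addition systems with resets
(\VASR{}). The theorem says that their algorithm, run on a transition
formula of existential linear integer/rational arithmetic, terminates
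with a \VASR{} that simulates the formula, and that the result is a
\emph{best} abstraction under linear simulations if the formula has no
integer quantifiers. The original proof shows that every step of the
algorithm is a least upper bound in the simulation preorder. We instead
describe the algorithm's state in closed form: it holds a basis of one
explicit vector space for each way of choosing ``reset'' or
``increment'' on the disjuncts seen so far. Optimality then comes from
expanding a vector in a basis. The proof is self-contained and applies
to the unmodified algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

A loop analysis is easier to trust when one can say exactly what it
loses. Silverman and Kincaid \cite{SK19} designed an analysis of this
kind. It replaces the body of a loop by a \VASR{}, a machine whose
transitions either reset each counter to a constant or add a constant
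to it, and then computes the reachability relation of that machine by
the method of Haase and Halfon \cite{HH14}. Their main theorem
\cite[Theorem~2]{SK19} states that, for a loop body in existential
linear rational arithmetic, the machine they construct is at least as
precise as every other \VASR{} that linearly simulates the body.

Their algorithm abstracts one disjunct of the loop body at a time and
merges the results with a join operation. The proof of the theorem
follows the same plan: each disjunct is abstracted optimally, and the
join is a least upper bound. Most of the effort goes into the second
claim. It requires a structure theorem for arbitrary linear simulations
between two \VASR{}s, and then a matrix that factors two such
simulations simultaneously.

The key idea of this paper is to compare a competing abstraction
directly with the disjuncts of the loop body, and never with an
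intermediate result of the algorithm. If the disjuncts are convex, each
counter of the competitor is either reset throughout a disjunct or
incremented throughout it. The counter therefore has a \emph{reset
pattern}, with one bit per disjunct. The linear terms that admit a given
pattern form a vector space, and an abstraction that holds a basis of
each of these spaces can express every counter of every competitor. All
that must be checked about the join is that it intersects these spaces.

The contributions of the paper are:
\begin{itemize}
\item A closed form for a best \VASR{} abstraction of a finite union of
  convex transition relations (Proposition~\ref{prop:best}).
\item A proof that the join of \cite{SK19} preserves this closed form
  (Proposition~\ref{prop:join}). The full theorem follows
  (Theorem~\ref{thm:main}), with no use of least upper bounds or of the
  structure of arbitrary simulations between \VASR{}s.
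\end{itemize}
The theorem and the algorithm are Silverman and Kincaid's. None of their
lemmas is assumed, and Section~\ref{sec:proofs} contains the complete
argument.

\subsection{Outline}\label{sec:outline}

We illustrate the closed form on a pared-down version of the two-list
queue from \cite{SK19}. Let $x_1$ and $x_2$ be the lengths of the lists.
The loop body is $C_1 \lor C_2$, where $C_1$ adds an element to the
second list and $C_2$ empties the second list into the first:
\[
C_1:\ x_1' = x_1 \land x_2' = x_2 + 1,
\qquad
C_2:\ x_2 > 0 \land x_1' = x_1 + x_2 \land x_2' = 0 .
\]
Under $C_1$, every linear term changes by a constant, and no non-zero
term is reset to a constant. Under $C_2$, the terms that are reset are
the multiples of $x_2$, and the terms that change by a constant are the
multiples of $x_1+x_2$. Write $0$ for ``reset'' and $1$ for
``increment,'' and let $L_{w_1w_2}$ be the space of terms that behave as
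$w_1$ under $C_1$ and as $w_2$ under $C_2$. Then
\[
L_{00} = L_{01} = \{0\}, \qquad
L_{10} = \mathrm{span}\{x_2\}, \qquad
L_{11} = \mathrm{span}\{x_1+x_2\}.
\]
We take one counter for each basis vector, $y = x_2$ and $z = x_1+x_2$,
and one transition for each disjunct:
\[
(y,z) \mapsto (y+1,\,z+1), \qquad (y,z) \mapsto (0,\,z).
\]
Now take any other \VASR{} that linearly simulates the loop body. By
convexity, a single one of its transitions accounts for all of $C_1$,
and a single one for all of $C_2$. Each of its counters thus tracks a
term from one of the four spaces, and so is a multiple of $y$ or a
multiple of $z$. These multiples define a linear simulation from our
machine to the other one.

\section{Background}\label{sec:background}

We use the definitions of \cite{SK19}. Formulas of $\LIRA$ are built
from atoms $s<t$ and $s=t$, where $s,t$ are linear terms with rational
coefficients and constants, using $\land$, $\lor$, and existential
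quantifiers over $\Q$ or $\mathbb{Z}$. Formulas of $\LRA$ are those with
no quantifier over $\mathbb{Z}$. Satisfiability is decidable for both. A
\textbf{transition formula} $F(\vec{x},\vec{x}')$ of dimension $n$ is an
$\LIRA$ formula that defines a subset of $\Q^n \times \Q^n$.

Skolemizing $F$ replaces its quantified variables by fresh constants of
the same sort. The result has a disjunctive normal form (DNF) with
finitely many disjuncts, called \textbf{cubes}. We identify a cube with
the set of pairs $(\vec{u},\vec{v})$ that satisfy it for some values of
the fresh constants. If $F$ is in $\LRA$, then each cube is a projection
of an intersection of hyperplanes and half-spaces. It is therefore
\textbf{convex}: along with any two points, it contains all rational
points of the segment between them.

We write $*$ for the entrywise product of vectors and $S_j$ for row $j$
of a matrix $S$. Matrices with no rows are allowed.

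\begin{definition}
A \textbf{transformer} of dimension $d$ is a pair
$\tau = (\vec{r},\vec{a}) \in \{0,1\}^d \times \Q^d$, which we regard as
the map $\tau(\vec{y}) = \vec{r} * \vec{y} + \vec{a}$. A
\textbf{\VASR{}} of dimension $d$ is a finite set $V$ of such
transformers. We write $\vec{y} \to_V \vec{z}$ if
$\vec{z} = \tau(\vec{y})$ for some $\tau \in V$.
\end{definition}

An \textbf{abstraction} is a pair $(S,V)$, where $S \in \Q^{d \times n}$
and $V$ is a \VASR{} of dimension $d$. The transitions that it simulates
are given by the formula
\[
\gamma(S,V) \triangleq \bigvee_{\tau \in V} S\vec{x}' = \tau(S\vec{x}).
\]
If $F \models \gamma(S,V)$, we write $F \Vdash_S V$ and call $(S,V)$ an
\textbf{abstraction of $F$}. Similarly, $V \Vdash_T \wt V$ means that
the matrix $T$ is a \textbf{linear simulation} from $V$ to $\wt V$; that
is, $\vec{y} \to_V \vec{z}$ implies $T\vec{y} \to_{\wt V} T\vec{z}$.

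\begin{definition}
We write $(S,V) \preceq (\wt S,\wt V)$ if some matrix $T$ satisfies
$TS = \wt S$ and $V \Vdash_T \wt V$. An abstraction $(S,V)$ of $F$ is
\textbf{best} if $(S,V) \preceq (\wt S,\wt V)$ for every abstraction
$(\wt S,\wt V)$ of $F$.
\end{definition}

Finally, note that for any matrix $T$ and vectors
$\vec{r},\wt{\vec{r}}$ of matching sizes,
\begin{equation}\label{eq:commute}
\text{if } \wt r_\ell = r_j \text{ whenever } T_{\ell j} \neq 0,
\quad\text{then}\quad
T(\vec{r} * \vec{y}) = \wt{\vec{r}} * (T\vec{y}) \text{ for all } \vec{y},
\end{equation}
since $\sum_j T_{\ell j} r_j y_j = \wt r_\ell \sum_j T_{\ell j} y_j$.

\section{Synthesizing best abstractions}\label{sec:main}

Algorithm~\ref{alg:main} is the abstraction procedure of \cite{SK19}.
It repeatedly finds a transition of $F$ that is not yet simulated,
abstracts a cube containing that transition, and joins the result to the
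current abstraction. Its subroutines $\hat\alpha$ and $\sqcup$ are
defined in Sections~\ref{sec:cube} and~\ref{sec:join}.

\begin{algorithm}
Skolemize $F$\;
$(S,V) \gets (I_n,\emptyset)$; \ $\Gamma \gets F$\;
\While{$\Gamma$ has a model $M$}{
  $C \gets$ a cube of the DNF of $F$ that $M$ satisfies\;
  $(S,V) \gets (S,V) \sqcup \hat\alpha(C)$\;
  $\Gamma \gets \Gamma \land \lnot\gamma(S,V)$\;
}
\Return{$(S,V)$}
\caption{Abstracting a transition formula $F$ of dimension $n$ \cite{SK19}\label{alg:main}}
\end{algorithm}

\begin{restatable}[Silverman and Kincaid]{theorem}{mainthm}\label{thm:main}
For every $\LIRA$ transition formula $F$, Algorithm~\ref{alg:main}
terminates and returns a pair $(S,V)$ with $F \Vdash_S V$. If $F$ is in
$\LRA$, then $(S,V)$ is a best abstraction of $F$.
\end{restatable}

The theorem holds for all choices of models, cubes, and bases that the
algorithm may make. The rest of this section states the invariant behind
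it; proofs are in Section~\ref{sec:proofs}.

\subsection{Describing abstractions by reset patterns}\label{sec:canonical}

Let $\cC = C_1,\dots,C_k$ be a sequence of non-empty subsets of
$\Q^n \times \Q^n$, where $k \geq 0$. For each word $w \in \{0,1\}^k$,
define a vector space of row vectors
\[
L_w(\cC) \triangleq \{\, \vec{s} \in \Q^{1 \times n} :
\text{for each } i,\ \vec{s}\vec{x}' - w_i\,\vec{s}\vec{x}
\text{ is constant on } C_i \,\}.
\]
Concatenating sequences intersects these spaces: for words $w,w'$ whose
lengths are those of $\cC,\cD$,
\begin{equation}\label{eq:meet}
L_{ww'}(\cC\cD) = L_w(\cC) \cap L_{w'}(\cD).
\end{equation}
Given a list of transformers $\tau_i = (\vec{r}^i,\vec{a}^i)$,
$1 \le i \le k$, the \textbf{pattern} of dimension $j$ is the word
$r^1_j \cdots r^k_j$.

\begin{definition}
An abstraction $(S,V)$ is \textbf{canonical} for $\cC$ if the elements
of $V$ can be listed as $\tau_1,\dots,\tau_k$, possibly with
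repetitions, so that
\begin{description}
\item[\textnormal{(A)}] $C_i \models S\vec{x}' = \tau_i(S\vec{x})$ for
  every $i$; and
\item[\textnormal{(B)}] for every $w \in \{0,1\}^k$, the rows $S_j$ for
  which $j$ has pattern $w$ form a basis of $L_w(\cC)$.
\end{description}
\end{definition}

\begin{restatable}{proposition}{bestprop}\label{prop:best}
Let $(S,V)$ be canonical for a sequence $C_1,\dots,C_k$ of non-empty
convex sets. If $C_i \models \gamma(\wt S,\wt V)$ for every $i$, then
$(S,V) \preceq (\wt S,\wt V)$.
\end{restatable}

A canonical abstraction can be written down directly. Stack bases of all
the spaces $L_w(\cC)$ to form $S$. For a row $S_j$ taken from
$L_w(\cC)$, put $r^i_j = w_i$, and let $a^i_j$ be the value of
$S_j\vec{x}' - w_i S_j\vec{x}$ on $C_i$. Applied to the satisfiable
cubes of an $\LRA$ formula, Proposition~\ref{prop:best} thus already
shows that a best abstraction exists. The next two subsections serve to
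show that Algorithm~\ref{alg:main} finds one.

\begin{example}
The spaces $L_w(\cC)$ may overlap. If $n=1$ and $C_i$ is
$x = 0 \land x' = i$, then every $L_w(\cC)$ is $\Q$. A canonical
abstraction has $2^k$ counters, all tracking multiples of $x$, each with
a different pattern.
\end{example}

\subsection{Abstracting cubes}\label{sec:cube}

Let $C$ be a satisfiable cube. The abstraction
$\hat\alpha(C) = (S,\{(\vec{r},\vec{a})\})$ is defined as follows. For
$b=0$ and then for $b=1$, choose a basis of the vector space
\[
\{\, (\vec{s},a) : C \models \vec{s}\vec{x}' = b\,\vec{s}\vec{x} + a \,\}.
\]
Each basis element $(\vec{s},a)$ contributes one dimension $j$, with
$S_j = \vec{s}$, $r_j = b$, and $a_j = a$.

The bases are computable by the usual sampling method
(cf.~\cite{RSY04}). Repeatedly ask for a point of $C$ outside the affine
hull of the points found so far. This stops after at most $2n+1$ points,
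and an affine equation holds on $C$ exactly when it holds at those
points.

\subsection{Computing joins}\label{sec:join}

The join is given in Algorithm~\ref{alg:join}. It uses the following
notation from \cite{SK19}.
\begin{itemize}
\item Dimensions $j$ and $j'$ of $V$ are in the same \textbf{coherence
  class} if $r_j = r_{j'}$ for all $(\vec{r},\vec{a}) \in V$. For a class
  $J$, the matrix $\Pi_J$ consists of the rows of the identity matrix
  indexed by $J$.
\item $\mathit{pushout}(B^1,B^2)$ returns matrices $(U^1,U^2)$ whose
  pairs of corresponding rows form a basis of
  $\{(\vec{t}^1,\vec{t}^2) : \vec{t}^1B^1 = \vec{t}^2B^2\}$.
\item Suppose that each row of $T$ is non-zero and is supported within
  one coherence class of $V$. For $\tau = (\vec{r},\vec{a}) \in V$, let
  $T[\tau] \triangleq (\wt{\vec{r}},T\vec{a})$, where
  $\wt r_\ell = r_j$ for any $j$ with $T_{\ell j} \neq 0$. Then
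  $\mathit{image}(V,T) \triangleq \{T[\tau] : \tau \in V\}$.
\end{itemize}

\begin{algorithm}
$S, T^1, T^2 \gets$ matrices with no rows\;
\ForEach{pair of coherence classes $J^1$ of $V^1$ and $J^2$ of $V^2$}{
  $(U^1,U^2) \gets \mathit{pushout}(\Pi_{J^1}S^1,\ \Pi_{J^2}S^2)$\;
  append the rows of $U^1\Pi_{J^1}S^1$ to $S$, of $U^1\Pi_{J^1}$ to $T^1$,
  and of $U^2\Pi_{J^2}$ to $T^2$\;
}
\Return{$(S,\ \mathit{image}(V^1,T^1) \cup \mathit{image}(V^2,T^2))$}
\caption{The join $(S^1,V^1) \sqcup (S^2,V^2)$ \cite{SK19}\label{alg:join}}
\end{algorithm}

\begin{restatable}{proposition}{joinprop}\label{prop:join}
Let $(S^1,V^1)$ be canonical for $\cC$ and let $(S^2,V^2)$ be canonical
for $\cD$. Then their join $(S,V)$ is well defined and canonical for
$\cC\cD$, and $\gamma(S^1,V^1) \models \gamma(S,V)$.
\end{restatable}

\section{Related work}\label{sec:related}

\paragraph{The original proof}
The proof in \cite{SK19} rests on four auxiliary results:
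\begin{enumerate}
\item $\hat\alpha(C)$ is best for an $\LRA$ cube (their Proposition~1);
\item every linear simulation between \VASR{}s respects coherence
  classes, by a finite-branching argument (Lemma~1);
\item $\mathit{image}$ gives the exact image of a transition relation
  (Lemma~2);
\item the join preserves a normality condition and is a least upper
  bound (Proposition~2).
\end{enumerate}
Our Proposition~\ref{prop:best} does for all cubes at once what item~1
does for one cube, by an argument of the same kind. This removes the
need for item~2 and for the universal property in item~4, which is the
longest part of their proof. Item~3 shrinks to the identity
\eqref{eq:commute}, and normality is part of condition (B). We do not
reprove that the join of arbitrary normal abstractions is a least upper
bound, since the theorem does not need it.

Several ingredients come from \cite{SK19}: the line-segment argument for
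convex cubes, the expansion of a competitor's rows in a basis, and
termination by counting cubes. The proofs of their Propositions~2 and~3
also observe that joins intersect row spaces. What we add is the
identification of those row spaces with the spaces $L_w(\cC)$, which
depend only on the cubes, and the use of this as the loop invariant.

\paragraph{Vector addition systems}
Pimpalkhare and Kincaid use best abstractions by labeled vector addition
systems with resets to summarize recursive procedures \cite{PK24a}. As
we recall it, their construction also abstracts the pieces separately
and merges them, and is justified by the universal property of a
pushout. In \cite{PK24b} they obtain best abstractions, of exponential
dimension, in a richer model whose transitions add vectors drawn from
semi-linear sets. As we recall it, that construction has a counter for
each variable and each choice of reset or increment per label, so
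indexing counters by patterns has a precedent there. In a \VASR{} the
added vector must be constant, which is what confines the counters to
the subspaces $L_w(\cC)$. Our accounts of the internals of these two
constructions are from memory; the detailed comparison above is with
\cite{SK19} only.

\paragraph{Best abstractions in other models}
Best abstractions under linear simulations have also been constructed
for deterministic affine systems \cite{ZK21} and solvable polynomial
ideals \cite{CK24}. Kincaid and Zhu \cite{KZ26} give a categorical
account of why analyses built in this way are robust. The present paper
concerns only the construction for \VASR{}s.

\section{Proofs}\label{sec:proofs}

\bestprop*
\begin{proof}
First, each $C_i$ entails a single disjunct of $\gamma(\wt S,\wt V)$.
The disjuncts define affine subspaces; take a minimal family of them
that covers $C_i$. If it had two or more members, minimality would give
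points $p,q \in C_i$ such that no member contains both. Each member,
being affine, would then contain at most one point of the segment $pq$.
This is impossible, because the segment is infinite and lies in $C_i$.
So we may choose
$\wt\tau_i = (\wt{\vec{r}}^i,\wt{\vec{a}}^i) \in \wt V$ with
\begin{equation}\label{eq:single}
C_i \models \wt S\vec{x}' = \wt\tau_i(\wt S\vec{x})
\qquad (1 \le i \le k).
\end{equation}

Let $\ell$ be a dimension of $\wt V$, and let $w$ be its pattern with
respect to $\wt\tau_1,\dots,\wt\tau_k$. Row $\ell$ of \eqref{eq:single}
says that $\wt S_\ell \in L_w(C_1,\dots,C_k)$. By (B),
$\wt S_\ell = T_\ell S$ for a row vector $T_\ell$ supported on the
dimensions of $V$ with pattern $w$. These rows form a matrix $T$ with
$TS = \wt S$, such that $\wt r^i_\ell = r^i_j$ for all $i$ whenever
$T_{\ell j} \neq 0$.

By \eqref{eq:commute}, the affine maps $T \circ \tau_i$ and
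$\wt\tau_i \circ T$ have the same linear part. They also agree at a
point: for any $(\vec{u},\vec{v}) \in C_i$, (A) and \eqref{eq:single}
give
\[
T\,\tau_i(S\vec{u}) = TS\vec{v} = \wt S\vec{v}
= \wt\tau_i(\wt S\vec{u}) = \wt\tau_i(TS\vec{u}).
\]
Hence $T \circ \tau_i = \wt\tau_i \circ T$. Every transformer of $V$ is
some $\tau_i$, so $V \Vdash_T \wt V$. \qed
\end{proof}

\joinprop*
\begin{proof}
The coherence classes of $V^1$ are the non-empty sets of dimensions that
share a pattern, and likewise for $V^2$. Consider the iteration for the
classes with patterns $w$ and $w'$, and put $B^h = \Pi_{J^h}S^h$ for
$h=1,2$. By (B), the rows of $B^1$ and $B^2$ are bases of $L_w(\cC)$ and
$L_{w'}(\cD)$. So each vector in the intersection of these spaces equals
$\vec{t}^1B^1 = \vec{t}^2B^2$ for exactly one pair
$(\vec{t}^1,\vec{t}^2)$. Thus
$(\vec{t}^1,\vec{t}^2) \mapsto \vec{t}^1B^1$ is an isomorphism from the
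space defining $\mathit{pushout}(B^1,B^2)$ onto the intersection. By
\eqref{eq:meet}, the rows $U^1B^1 = U^2B^2$ appended to $S$ are a basis
of $L_{ww'}(\cC\cD)$. In particular, no row of $U^1$ or $U^2$ is zero,
so both images are defined, and $S = T^1S^1 = T^2S^2$.

List $V$ as the images of the listed transformers of $V^1$, followed by
those of $V^2$. By the definition of $T^h[\tau]$, the dimensions created
in the iteration above have pattern $ww'$. If a pair $(w,w')$ has no
iteration, then $L_w(\cC)$ or $L_{w'}(\cD)$ has an empty basis, and so
$L_{ww'}(\cC\cD) = \{0\}$. This proves (B).

For $\tau \in V^h$, multiplying by $T^h$ and applying
\eqref{eq:commute} shows that
\[
S^h\vec{x}' = \tau(S^h\vec{x})
\quad\text{implies}\quad
S\vec{x}' = T^h[\tau](S\vec{x}).
\]
This proves both (A) and $\gamma(S^1,V^1) \models \gamma(S,V)$. \qed
\end{proof}

\mainthm*
\begin{proof}
The loop maintains the following invariant, where $C_1,\dots,C_k$ are
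the cubes selected so far:
\[
(S,V) \text{ is canonical for } C_1,\dots,C_k,
\quad\text{and}\quad
\Gamma \equiv F \land \lnot\gamma(S,V).
\]
It holds for $k=0$: the space for the empty word is $\Q^{1 \times n}$,
the rows of $I_n$ are a basis of it, and $\gamma(I_n,\emptyset)$ is
false. Each selected cube $C$ is non-empty, so $a$ is determined by
$\vec{s}$ in the spaces of Section~\ref{sec:cube}. Dropping $a$ from the
bases chosen there gives bases of $L_0(C)$ and $L_1(C)$, and hence
$\hat\alpha(C)$ is canonical for $C$. By Proposition~\ref{prop:join},
the join is canonical for $C_1,\dots,C_k,C$, and the old $\gamma(S,V)$
entails the new one. So both parts of the invariant are preserved.

By (A), every selected cube entails $\gamma(S,V)$. It is therefore
inconsistent with $\Gamma$ and is never selected again. There are
finitely many cubes, so the loop terminates. At that point
$F \land \lnot\gamma(S,V)$ is unsatisfiable; that is, $F \Vdash_S V$.

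Finally, suppose that $F$ is in $\LRA$, and let $(\wt S,\wt V)$ be any
abstraction of $F$. Each selected cube $C_i$ is convex, and
$C_i \models F \models \gamma(\wt S,\wt V)$.
Proposition~\ref{prop:best} gives $(S,V) \preceq (\wt S,\wt V)$. \qed
\end{proof}

\end{document}
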